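# New Noise Is Not Enough: A Lower Bound for Duet Programs Built from Any L1- or L2-Calibrated Mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duet certifies a private program by bounding the sensitivity of the arguments given to trusted mechanisms and then composing their costs. We show that this design has a limit, which persists under exact sensitivities, optimal composition, and the addition of *any* mechanisms that are purely private or calibrated to L1, L2 or row-level sensitivity.

For every fixed ρ ∈ (0,1] and infinitely many N, we construct a ρ-zCDP mechanism that reads N scores of L∞ sensitivity 1 and chooses one of N candidates. It adds Gaussian noise modulo a lattice. Any program of the above kind that solves the same task from the scores has composed cost Ω(√log N) in zCDP. For δ below a constant, it has ε = Ω(min{√log N, log(1/δ)}). The second bound is tight for δ ≤ exp(−√ln N), where such programs do asymptotically no better than one call to the exponential mechanism. Adding L∞-calibrated mechanisms restores constant zCDP cost only if their dimension is N^Ω(1).

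## 1 Introduction

Type systems let programmers obtain proofs of differential privacy without writing them. Duet [15] divides the work between two languages. A sensitivity language bounds how far a value can move, and a privacy language passes such values to trusted mechanisms and composes the costs. This division makes Duet easy to extend: a new noise distribution or privacy variant needs only a few typing rules.

We ask how far these extensions can go. Suppose that sensitivity analysis is exact, that composition is optimal, and that the library contains every mechanism for L1 vectors, L2 vectors and databases of rows. Can every private computation then be rewritten so that its certified cost is close to its true cost?

It cannot, even on one of Duet's own types, a vector of scores under the L∞ metric. Our inputs encode a point of a high-dimensional torus. Every low-sensitivity map from this torus into L1 or L2 sends almost all points into one ball of constant radius. A mechanism applied to such a map therefore learns very little, whatever noise it uses. Yet Gaussian noise added *on the torus* locates the point at constant cost.

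**Contributions.**

- We construct a ρ-zCDP mechanism on all score vectors that locates the encoded point (Theorem 1).
- We prove a lower bound for all programs that compose pure mechanisms with arbitrary L1-, L2- or row-calibrated mechanisms. A quantitative version covers Lq and L∞ calibration (Theorem 2).
- We derive bounds for each of Duet's privacy variants, assuming that the Rényi order or tCDP truncation exceeds a constant (Corollary 4). For small δ, the bound matches the worst case over all ρ-zCDP mechanisms with N outputs (Theorem 3).

## 2 Preliminaries

### 2.1 Background: Differential Privacy

Two points of a metric space are *neighbors* if their distance is at most 1. A map is *1-sensitive* if it sends neighbors to neighbors. Duet's 1-Lipschitz maps have this property.

Distributions P, Q are *(ε,δ)-close* if P(E) ≤ e^ε Q(E) + δ for every event E, and vice versa. They are *ε-close* if this holds with δ = 0. A mechanism is DP with these parameters if neighbors give close outputs.

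Write D_α for Rényi divergence. The variants (α,ε)-RDP [14], ρ-zCDP [3] and (ρ,ω)-tCDP [2] require, respectively, D_α ≤ ε, D_α ≤ αρ for all α > 1, and D_α ≤ αρ for 1 < α < ω. We use four known facts.

- **(F1)** Gaussians with covariance σ²I and means at distance Δ have D_α = αΔ²/(2σ²) [3].
- **(F2)** An ε-close pair has D_α ≤ min{ε, αε²/2} [3].
- **(F3)** (α,ε)-RDP implies (ε + ln(1/δ)/(α−1), δ)-DP [14], and ρ-zCDP implies (ρ + 2√(ρ ln(1/δ)), δ)-DP [3].
- **(F4)** If the conditional order-α divergences of two adaptive processes sum to at most B along every history, the joint divergence is at most B [5, Theorem 3.1].

The affinity of P and Q is Aff = ∫√(dP dQ). The Hellinger distance H = √(1 − Aff) is a metric, and total variation is at most √2·H.

### 2.2 Related Work

**Type systems.** Fuzz [16] certifies pure privacy through sensitivity types. Duet [15] and Jazz [20] support the later variants, and Bunched Fuzz [21] adds Lp products. These works prove soundness and demonstrate expressiveness by example.

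**The power of basic mechanisms.** The closest question is Steinke's [19]: can Gaussian queries match the exponential mechanism at selection? Leeman and Manurangsi [10] showed that they can, up to a poly(log log N) factor in error. Asi et al. [1] prove lower bounds for selection through federated interfaces. Joseph et al. [7] study local protocols that are more private than the sum of their rounds. Bun and Steinke [3] compare zCDP with pure privacy. We know of no earlier lower bound that allows every pure mechanism together with every L1- or L2-calibrated one.

**Metric geometry.** Khot and Naor [8] showed that a torus whose dual lattice has no short vectors embeds badly into L1 and L2. That is our starting point. Gaussians modulo lattices are familiar from Micciancio and Regev [13]. We also use the standard passages from a Poincaré inequality to concentration [6] and from L2 to Lq [11]. Our mechanism uses a local form of McShane's extension formula [12] and a test in the style of propose-test-release [4].

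### 2.3 Our Approach

The table gives the cost of our task for fixed ρ. "Standard" means all pure mechanisms and all L1-, L2- and row-calibrated mechanisms.

| Library | Variant | Cost |
|---|---|---|
| Mechanism of Theorem 1 | zCDP | ρ |
| Standard | zCDP | Ω(√log N), O(log N) |
| Standard | (ε,δ), δ below a constant | Ω(min{√log N, log(1/δ)}) |
| Standard | (ε,δ), δ ≤ exp(−√ln N) | Θ(√log N) |
| Gaussian and pure | (ε,δ), any δ ≤ 1/2 | Θ(√log N) |
| Standard and L∞ of dimension m ≤ N^(1/5) | zCDP | Ω(min{√log N, log N/log m}) |

The result has three limitations.

1. It concerns programs whose private input is the score vector. If the scores come from a database, it does not constrain programs that read the rows directly.
2. It covers `sample` and `pfld-rows` when their bodies read the secret only through the rows handed to them.
3. The lattice is random, and we make no claim about running time.

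## 3 A Task That Composition Cannot Certify

### 3.1 Design Challenges

The hard inputs must defeat two kinds of mechanism. Pure mechanisms may use any number of scores, so every real-valued 1-sensitive function must be sharply concentrated. Calibrated mechanisms may use vectors of any dimension, so every 1-sensitive map into L1 or L2 must have constant spread. A random lattice provides both properties.

The private solution must be defined on *all* score vectors. We give the torus the sup metric because a nearby point can then be recovered from perturbed scores one coordinate at a time.

### 3.2 The Task

Fix ρ ∈ (0,1]. Throughout, d is sufficiently large in terms of ρ, and constants may depend on ρ. Put

$$k=600/\sqrt\rho,\qquad L=k\sqrt d,\qquad r_0=L/100,\qquad \kappa=\frac{d}{6L}=\frac{\sqrt d}{6k}.$$

Let Λ ⊂ ℝ^d be the lattice of Lemma 5, which has covolume L^d and no nonzero vector of sup norm below L/4. Let T = ℝ^d/Λ. Write dist for the quotient sup metric, which defines neighbors in T. A random θ ∈ T is always uniform.

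Let A ⊂ T be a maximal set with pairwise distances above r₀. Every point is within r₀ of A. Comparing volumes gives 50^d ≤ N ≤ 100^d for N = |A|, so log N = Θ(d).

The input type is ℝ^A with the sup norm, which Duet writes 𝕄_{L∞}[1,N] ℝ. The point θ is encoded by the scores

$$v^\theta(a)=\lfloor \operatorname{dist}(\theta,a)\rfloor .$$

The map θ ↦ v^θ is 1-sensitive and takes finitely many values.

An output a ∈ A *locates* θ if their Euclidean distance on T is at most L√d/10. A Euclidean ball of radius t√d has volume at most (√(2πe)·t)^d. Hence a fixed output locates a random θ with probability at most 2^(−d).

### 3.3 Programs & Certificates

**Interfaces.** For 1 ≤ K ≤ √d, an *interface of level K* is one of the following metric spaces:

1. ℓ_q^m, with 1 ≤ q ≤ 2K and any m;
2. real matrices of any size, under the sum of the ℓ₁ distances, or of the ℓ₂ distances, between rows;
3. databases of any size over any universe, under the number of differing rows;
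4. ℓ_∞^m, with ln m ≤ K√d.

In each, two points at distance at most an integer n are joined by n steps between neighbors.

**Programs.** A program makes an arbitrary but bounded number of calls, each chosen from the earlier answers. Its output is a function of the *transcript*, the list of all answers. On input v:

- A *calibrated call* (Z,M,f) samples M(f(v)). Here Z is an interface, f: ℝ^A → Z is any 1-sensitive map, and M is any mechanism on Z.
- A *pure call* (η,Q) samples Q(v), where Q is any η-DP mechanism. Fresh coins are the case η = 0.

The program has level K if all its interfaces do. All choices are assumed measurable.

**Certificates.** A *guarantee* is a symmetric set of pairs of distributions, such as the (ε,δ)-close pairs or the ρ-zCDP pairs. A *certificate* derives a guarantee by three rules.

- **Calibrated.** The call (Z,M,f) has guarantee G if (M(z),M(z′)) ∈ G for all neighbors z, z′ ∈ Z.
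- **Pure.** The call (η,Q) has guarantee G if G contains all (η/2)-close pairs. Halving η only strengthens our lower bound, and it accommodates bounded-range analyses of the exponential mechanism.
- **Sequence.** Suppose subprograms run in order, and the i-th has guarantee G_i whatever the earlier answers were. The sequence has guarantee G if G contains every adaptive composition of pairs from G₁, G₂, ….

The last rule includes conversions between variants, advanced composition, and optimal composition of any fixed list of guarantees.

**Duet.** After privacy functions are inlined, Duet's constructs give programs of level 1.

- The Gaussian and sinh-normal mechanisms are calibrated calls.
- So are `sample` and `pfld-rows` on discrete rows, under limitation 2 above.
- The Laplace and exponential mechanisms, randomized response and `above-threshold` are pure calls.
- Bind, Loop and the conversions are instances of Sequence.

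We count a typing rule only where it is valid, including the side conditions of the theorem behind it. A call is charged for its sensitivity in the actual input.

### 3.4 Metatheory

**Theorem 1.** There is a ρ-zCDP mechanism 𝒦: ℝ^A → A that, for every θ, locates θ from v^θ with probability at least 1 − 2e^(−d/2).

**Theorem 2.** There is c > 0, depending only on ρ, with the following property. Suppose a program of level K locates a random θ from v^θ with probability at least 1/2. If it has an (ε,δ) certificate with δ ≤ c/K², then

$$\varepsilon\ \ge\ c\,\min\Big\{\sqrt d,\ \frac{\ln(1/\delta)}{K}\Big\}.$$

The following standard observation supplies the matching upper bound.

**Theorem 3.** Every ρ-zCDP mechanism with N outputs is, on every input, within total variation γ ∈ (0,1) of an ε-DP mechanism with ε = max{ln 2, ρ + 2√(ρ ln(N/γ))}.

Thus one pure call with ε = O(√log N) always suffices for constant γ. At K = 1 and δ ≤ e^(−√d), Theorem 2 shows that nothing in the library improves on this order. By comparison, at δ = e^(−√d), the true cost of 𝒦 is ε = O((log N)^(1/4)).

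## 4 Case Studies

**Corollary 4.** There are constants c′ > 0 and α₀ > 1, depending only on ρ, such that every program that locates a random θ with probability at least 1/2 satisfies the following.

- **(a)** At level K, a ρ′-zCDP certificate has ρ′ ≥ c′√d/K.
- **(b)** At level 1, an (α,ε′)-RDP certificate with α ≥ α₀ has ε′ ≥ c′√d. A (ρ′,ω)-tCDP certificate with ω > α₀ has ρ′ ≥ c′√d.
- **(c)** If every call is pure or is the Gaussian mechanism on ℓ₂, an (ε,δ) certificate with δ ≤ 1/2 has ε ≥ c′√d.

**Extending the library.** Part (a) describes what an extension needs in order to certify constant zCDP cost. An Lq primitive must have q = Ω(√log N), and an L∞ primitive must have dimension N^Ω(1). The second condition is tight up to the exponent, since 𝒦 is itself an L∞ primitive of dimension N.

**Moderate δ.** For δ = 1/poly(d), the true cost of 𝒦 is ε = O(√log d). By part (c), every composition of Gaussian and pure mechanisms needs ε = Ω(√d), even with an optimal composition theorem.

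## 5 Conclusion

Better sensitivity analysis, better composition and new L1- or L2-calibrated noise cannot make Duet's certified costs approach true costs on every task. The obstacle is the geometry of the interface between its two languages. For small δ we have determined the worst-case cost of simulating a zCDP mechanism of fixed budget. In zCDP itself, the certified cost of our task lies between Ω(√log N) and O(log N), and we leave this gap open.

## References

[1] H. Asi, V. Feldman, J. Nelson, H. Nguyen, K. Talwar, S. Zhou. Complexity of differentially private selection via federated APIs. arXiv:2610.38789.
[2] M. Bun, C. Dwork, G. Rothblum, T. Steinke. Composable and versatile privacy via truncated CDP. STOC 2018.
[3] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.
[4] C. Dwork, J. Lei. Differential privacy and robust statistics. STOC 2009.
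[5] V. Feldman, T. Zrnic. Individual privacy accounting via a Rényi filter. arXiv:2008.11193.
[6] M. Gromov, V. Milman. A topological application of the isoperimetric inequality. Amer. J. Math., 1983.
[7] M. Joseph, J. Mao, S. Neel, A. Roth. The role of interactivity in local differential privacy. FOCS 2019.
[8] S. Khot, A. Naor. Nonembeddability theorems via Fourier analysis. Math. Ann., 2006.
[9] J. Bergh, J. Löfström. Interpolation Spaces. Springer, 1976.
[10] E. Leeman, P. Manurangsi. Nearly-optimal private selection via Gaussian mechanism. arXiv:2511.06871.
[11] J. Matoušek. On embedding expanders into ℓp spaces. Israel J. Math., 1997.
[12] E. McShane. Extension of range of functions. Bull. AMS, 1934.
[13] D. Micciancio, O. Regev. Worst-case to average-case reductions based on Gaussian measures. SIAM J. Comput., 2007.
[14] I. Mironov. Rényi differential privacy. CSF 2017.
[15] J. Near et al. Duet: an expressive higher-order language and linear type system for statically enforcing differential privacy. arXiv:1909.02481.
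[16] J. Reed, B. Pierce. Distance makes the types grow stronger. ICFP 2010.
[17] I. Schoenberg. Metric spaces and positive definite functions. Trans. AMS, 1938.
[18] C. Siegel. A mean value theorem in geometry of numbers. Ann. Math., 1945.
[19] T. Steinke. Open problem: selection via low-sensitivity queries. DifferentialPrivacy.org, 2025.
[20] M. Toro et al. Contextual linear types for differential privacy. arXiv:2010.11342.
[21] j. wunder, A. Azevedo de Amorim, P. Baillot, M. Gaboardi. Bunched Fuzz: sensitivity for vector metrics. ESOP 2023.

## A Theorems & Lemmas

The characters of T are e^{i⟨ξ,θ⟩}, where ξ ranges over Λ* = {ξ : ⟨ξ,Λ⟩ ⊂ 2πℤ}. Put β = 3L. Below, θ′ denotes an independent copy of θ whenever it appears under an expectation.

**Lemma 5 (Lattice).** There is a lattice Λ of covolume L^d such that ‖λ‖_∞ ≥ L/4 for every nonzero λ ∈ Λ, and

$$\sum_{j=1}^d\ln(1+\beta^2\xi_j^2)\ge d\qquad\text{for every nonzero }\xi\in\Lambda^*. \tag{1}$$

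*Proof.* By Siegel's theorem [18], a Haar-random lattice Λ₁ of covolume 1 has, in expectation, vol(S) nonzero points in a Borel set S. Its ordinary dual has the same distribution.

The cube ‖x‖_∞ < 1/4 has volume 2^(−d). The set of w with ∏_j(1 + 36π²w_j²) < e^d has volume at most

$$e^d\Big(\int_{\mathbb R}\frac{dw}{1+36\pi^2w^2}\Big)^d=(e/6)^d .$$

These volumes sum to less than 1. So, apart from the origin, some Λ₁ avoids the cube while its dual avoids the second set. Take Λ = LΛ₁, so that ξ = 2πw/L. ∎

**Lemma 6 (Concentration).** For every measurable 1-sensitive f: T → ℝ there is μ such that, for all u ≥ 0,

$$\Pr[\,|f(\theta)-\mu|>u+2\,]\le e^{-\kappa u}.$$

*Proof.* Let ν(dt) = e^{−|t|/β} dt/|t|. Then ∫(1 − cos ts) ν(dt) = ln(1 + β²s²) and ∫|t| ν(dt) = 2β. Parseval's identity and (1) give, for real g ∈ L²(T),

$$\sum_j\int \mathbb E\big(g(\theta+te_j)-g(\theta)\big)^2\,\nu(dt)\ \ge\ 2d\operatorname{Var}g\ =\ d\,\mathbb E\big(g(\theta)-g(\theta')\big)^2 .$$

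For indicator functions, the squares are absolute values. Apply the inequality to the level sets of a Lipschitz function g and integrate over the level. Since 𝔼|g(θ+te_j) − g(θ)| ≤ |t| 𝔼|∂_j g|, we obtain

$$\mathbb E|g(\theta)-g(\theta')|\le\kappa^{-1}\,\mathbb E\|\nabla g\|_1 . \tag{2}$$

Subdividing geodesics shows that |f(x) − f(y)| ≤ 1 + dist(x,y). Hence F(x) = inf_y (f(y) + dist(x,y)) is 1-Lipschitz and within 1 of f. In particular ‖∇F‖₁ ≤ 1 almost everywhere. Let μ be a median of F.

The function g = (F − μ − u)₊ vanishes with probability at least 1/2, so the left side of (2) is at least 𝔼g. Writing J(u) = 𝔼g, we get, for almost every u,

$$J(u)\le\kappa^{-1}\Pr[F>\mu+u]=-\kappa^{-1}J'(u).$$

Also J(0) ≤ 1/(2κ). Therefore Pr[F > μ + u + 1] ≤ J(u) ≤ e^(−κu)/(2κ). The lower tail is symmetric, and κ ≥ 1. ∎

**Lemma 7 (Centers).** There is an integer R with 4K + 8 ≤ R = O(K) such that the following holds. For every interface Z of level K and every measurable 1-sensitive f: T → Z with finitely many values, some z ∈ Z satisfies

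$$\Pr[\,d_Z(f(\theta),z)>R+u\,]\le e^{-\kappa(K+u)}\qquad(u\ge0).$$

*Proof.* We first find z with 𝔼 d_Z(f(θ),z) ≤ C₀K, for a constant C₀ ≥ 4.

- **Case: ℓ_q with q ≥ 2.** Let S average a function over θ + [−1,1]^d. Its eigenvalue at ξ is ∏_j sin(ξ_j)/ξ_j. We have sin²t/t² ≤ (1 + t²/3)^(−1) for all t, and (1) gives ‖ξ‖₂² ≥ 1/(9k²) for ξ ≠ 0. So every nontrivial eigenvalue has modulus at most λ = 1 − 1/(56k²).

  The operator S^s − 𝔼 has norm at most λ^s on L² and at most 2 on L^∞. By Riesz–Thorin interpolation [9], its norm on L^q is at most 2λ^(2s/q). This is at most 1/2 for s = ⌈40k²q⌉. Summing over coordinates gives the same bound on L^q(ℓ_q).

  Pointwise, ‖f − S^s f‖_q ≤ s. In the norm of L^q(ℓ_q), therefore, ‖f − 𝔼f‖ ≤ s + ½‖f − 𝔼f‖. Take z = 𝔼f, whose mean distance is at most 2s = O(K).

- **Case: ℓ_q with q ≤ 2, matrices, or databases.** These metrics have the form ‖Φ(z) − Φ(z′)‖₂² for a map Φ into Hilbert space. This is Schoenberg's theorem [17] for ℓ_q, is immediate for the discrete metric, and is preserved by sums. The map Φ∘f is 1-sensitive, so the first case with q = 2 gives 𝔼 d_Z(f(θ),f(θ′)) = O(1). Take z = f(θ′) for the best θ′.

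- **Case: ℓ_∞^m.** Center each coordinate by Lemma 6. A union bound gives mean distance at most 2 + (1 + ln m)/κ = O(K).

Now r(θ) = d_Z(f(θ),z) is real-valued and 1-sensitive. It is at most 2C₀K with probability at least 1/2. Its center from Lemma 6 is thus at most 2C₀K + 3. Take R = ⌈(2C₀+1)K + 5⌉ and apply Lemma 6 to r. ∎

Two further notions isolate what a certificate provides. A *filling* of a program chooses, at each history, a pair of distributions for the next answer:

- at a calibrated call, (M(z),M(z′)) for some neighbors z, z′;
- at a pure call, any (η/2)-close pair.

A filling thus defines two laws on transcripts.

The *load* of a calibrated call is h², where h is the supremum of H(M(z),M(z′)) over neighbors. The load of a pure call is min{η,η²}. The load of a program is the supremum, over histories, of the total load of its calls.

**Lemma 8 (Certificates).** Suppose a program has an (ε,δ) certificate with δ ≤ 1/2. Let b(G) be the supremum of −ln Aff over the pairs in G.

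- **(a)** Every filling gives two (ε,δ)-close laws.
- **(b)** Along every history, the guarantees G_t of the calls satisfy Σ_t b(G_t) ≤ ε + 1.
- **(c)** Each call has load at most 40 b(G_t), so the program has load at most 40(ε+1).

*Proof.* Part (a) follows by induction on the certificate.

For (b), independent products are adaptive compositions, and affinity is multiplicative on products. So each use of Sequence has b(G) ≥ Σ_i b(G_i). If P and Q are (ε,δ)-close, take E = {dP > dQ}. Then

$$\operatorname{Aff}(P,Q)\ge P(E^c)+Q(E)\ge(1-\delta)e^{-\varepsilon}.$$

The final guarantee therefore has b ≤ ε + ln 2, and induction gives (b).

For (c), a calibrated call has b(G_t) ≥ h². The guarantee of a pure call contains binary randomized response with parameter η/2. Hence b(G_t) ≥ ln cosh(η/4) ≥ min{η,η²}/40. ∎

## B Proofs

### B.1 Proof of Theorem 1

**Recovering a point.** Let s(v) = min_θ ‖v − v^θ‖_∞, which is 1-sensitive. Call θ a *witness* for v if ‖v − v^θ‖_∞ ≤ r₀. Given a witness, lift it to x ∈ ℝ^d and define

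$$y_j(v)=\min\{\tilde a_j+2v(a)\ :\ \tilde a\text{ is a lift of some }a\in A,\ \ \|\tilde a-x\|_\infty\le L/8\}.$$

Put s = ‖v − v^θ‖_∞, so that |v(a) − dist(θ,a)| ≤ s + 1 for all a. By Lemma 5, each feasible lift has dist(θ,a) = ‖ã − x‖_∞. Its objective value is therefore at least

$$x_j+\|\tilde a-x\|_\infty-2(s+1).$$

A lift within r₀ of x has value at most x_j + 3r₀ + 2(s+1). It follows that

$$\|y(v)-x\|_\infty\le3r_0+2(s+1), \tag{3}$$

and that every minimizer lies within 7r₀ + 4 of x.

Let v, v′ be neighbors with witnesses θ, θ′. Choose a ∈ A within r₀ of θ. Comparing the two scores at a gives dist(θ′,a) ≤ 3r₀ + 3, and hence dist(θ,θ′) ≤ 4r₀ + 3. Choose lifts x, x′ at this distance.

Since 11r₀ + 7 ≤ L/8, each minimizer for either input is feasible for the other. Thus

$$\|y(v)-y(v')\|_\infty\le2\|v-v'\|_\infty\le2. \tag{4}$$

Taking v′ = v shows that y(v) mod Λ does not depend on the witness or its lift.

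**The mechanism.** Put σ = L/40 and τ = k/800. The mechanism 𝒦 proceeds as follows.

1. Draw g ∼ 𝒩(0,τ²).
2. If s(v) ≤ r₀ and s(v) + g ≤ r₀/2, draw a point y(v) + 𝒩(0,σ²I) mod Λ. Otherwise draw a uniform point of T.
3. Output a nearest element of A under dist.

**Accuracy.** On input v^θ, the test fails with probability at most e^(−8d). The Gaussian vector has Euclidean norm at most 2σ√d, except with probability e^(−d/2). Using (3) with s = 0, the Euclidean error is then at most

$$(3r_0+2+2\sigma+r_0)\sqrt d=(0.09L+2)\sqrt d\le L\sqrt d/10 .$$

**Privacy.** Let v, v′ be neighbors.

- **Case: s(v) ≤ r₀ and s(v′) ≤ r₀.** Choose lifts as in (4). Both outputs are the same post-processing of Gaussian releases of s and y. By (F1), the zCDP cost is at most

$$\frac1{2\tau^2}+\frac{4d}{2\sigma^2}=\frac{323200}{k^2}\le\rho .$$

- **Case: one of them exceeds r₀.** Both exceed r₀ − 1, so each passes the test with probability at most exp(−(r₀/2 − 1)²/(2τ²)) ≤ e^(−5d).

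  A half-open cube of side L/4 contains at most one point of any translate of Λ. Tiling ℝ^d by such cubes bounds the density of the wrapped Gaussian, relative to the uniform distribution, by

$$\Big(\frac{2L}{\sigma\sqrt{2\pi}}\sum_{i\ge0}e^{-(iL/4)^2/2\sigma^2}\Big)^d\le e^{4d}.$$

  The densities of both points drawn in step 2 therefore lie in [1 − e^(−d), 1 + e^(−d)]. The outputs are 3e^(−d)-close, and (F2) gives cost at most ρ. ∎

### B.2 Proof of Theorem 2

**Proposition 9.** The conclusion of Theorem 2 holds for any program of level K and load at most κ/12 that locates a random θ with probability at least 1/2, provided that δ ≤ c/K² and every filling gives (ε,δ)-close laws.

Theorem 2 follows, after decreasing c if necessary. By Lemma 8, either the proposition applies or 40(ε+1) > κ/12. In the second case ε = Ω(√d).

*Proof of Proposition 9.* We connect the run on v^θ to a run that ignores θ, using R fillings and a small error.

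**Step 1: one call.** Fix a history. We define answer distributions W_0, W_1^θ, …, W_R^θ with three properties:

- W_0 does not depend on θ.
- Consecutive distributions form a pair allowed in a filling.
- The squared Hellinger distance e(θ) between W_R^θ and the true answer distribution satisfies

$$\mathbb E_\theta\, e(\theta)\le(R+3)^2e^{-\kappa K/2}\,w, \tag{5}$$

where w = h² for a calibrated call and w = η² for a pure call.

**Case: calibrated call (Z,M,f).** Let z be the center of θ ↦ f(v^θ) from Lemma 7, and let r(θ) = d_Z(f(v^θ),z).

If r(θ) ≤ R, join z to f(v^θ) by R steps between neighbors and apply M along this chain. Then e(θ) = 0. Otherwise use the constant chain at z. The triangle inequality for H then gives e(θ) ≤ (r(θ)+1)²h².

Integrating the tail in Lemma 7 gives 𝔼[(r+1)²·1{r > R}] ≤ (R+3)²e^(−κK). This proves (5).

**Case: pure call (η,Q).** If η = 0, use the true answer distribution throughout. Otherwise, the load bound gives 0 < η ≤ κ/12.

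There are finitely many inputs v^θ. We can therefore choose positive densities p_θ for the distributions Q(v^θ) such that θ ↦ η^(−1) ln p_θ(y) is 1-sensitive for every y. Center this function by Lemma 6, and write

$$p_\theta(y)=q(y)\,e^{\eta\Delta(y,\theta)},\qquad \Pr_\theta[\,|\Delta(y,\theta)|>u+2\,]\le e^{-\kappa u}.$$

For each y, Δ ≥ −3 with probability at least 1/2. Averaging ∫p_θ = 1 over θ gives ∫q ≤ 2e^(3η).

Let Δ′ be Δ clipped to [−K−2, K+2]. Let W_i^θ have density proportional to q·exp(iηΔ′/R). Consecutive log-densities, including their normalizers, differ by at most 2η(K+2)/R ≤ η/2.

Put X = |Δ − Δ′|. Then Pr_θ[X > u] ≤ e^(−κ(K+u)). Since η ≤ κ/2,

$$\mathbb E_\theta[X^2e^{\eta X}]\le e^{-\kappa K}\int_0^\infty(2u+\eta u^2)e^{-\kappa u/2}\,du\le e^{-\kappa K}.$$

The mean value theorem gives

$$\Big(\sqrt{p_\theta}-\sqrt{qe^{\eta\Delta'}}\Big)^2\le\tfrac14\eta^2\,q\,e^{\eta(K+2)}X^2e^{\eta X}.$$

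Normalizing a vector at most doubles its distance from a given unit vector. As H² is half the squared L² distance between square-root densities,

$$\mathbb E_\theta\, e(\theta)\le2\cdot\tfrac14\eta^2\cdot2e^{3\eta}\cdot e^{\eta(K+2)}e^{-\kappa K}\le\eta^2e^{-\kappa K/2}.$$

This proves (5).

**Step 2: the run that ignores θ.** Let P_i^θ be the transcript law obtained by using W_i^θ at every call. The law P_0 does not depend on θ. Consecutive laws come from a filling, so they are (ε,δ)-close. For every event E,

$$P_R^\theta(E)\le e^{R\varepsilon}\big(P_0(E)+R\delta\big). \tag{6}$$

Write e_t(θ) for the error of the t-th call. It depends only on θ and the earlier answers. Let B_θ be the event Σ_t e_t(θ) > 1/200. Let E_θ be the union of B_θ and the event that the output locates θ.

Under P_0, the transcript is independent of θ. The load bound gives Σ_t w_t ≤ κ² along every history. By (5) and Markov's inequality,

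$$\mathbb E_\theta\, P_0(E_\theta)\le2^{-d}+200(R+3)^2\kappa^2e^{-\kappa K/2}\le2e^{-\kappa K/4}. \tag{7}$$

The last step uses K ≤ √d, R = O(K), and that d is large.

**Step 3: the true run.** Let P^θ be the true transcript law on v^θ. Define a hybrid that answers the t-th call truthfully if Σ_{s≤t} e_s(θ) ≤ 1/200, and uses W_R^θ otherwise.

The hybrid and P^θ agree as measures outside B_θ. Since B_θ ⊂ E_θ, they give E_θ the same probability.

Along every history, the squared Hellinger distances between the hybrid's answers and those of P_R^θ sum to at most 1/200. Whenever such distances sum to at most a, the joint affinity is at least 1 − a. This follows by induction on the number of calls, because (1 − e)(1 − a + e) ≥ 1 − a for 0 ≤ e ≤ a. The total variation between the hybrid and P_R^θ is thus at most 1/10, so

$$P^\theta(E_\theta)\le P_R^\theta(E_\theta)+\tfrac1{10}. \tag{8}$$

**Step 4: conclusion.** The program locates θ with probability at least 1/2. Averaging (8) over θ and applying (6) and (7) gives

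$$\tfrac25\le e^{R\varepsilon}\big(2e^{-\kappa K/4}+R\delta\big).$$

Suppose that δ ≤ 1/(100R²) and Rε ≤ min{κK/8, ½ ln(1/δ)}. Then the right side is at most 2e^(−κK/8) + R√δ < 2/5, a contradiction. Since R = O(K) and κ = Θ(√d), the proposition follows. ∎

### B.3 Proof of Theorem 3

Replace the output by a uniform one with probability γ. Let p, p′ be the original probabilities of one output on neighboring inputs.

If p ≤ γ/N, the new probability on the first input is at most 2γ/N, and on the second it is at least γ/N. Their ratio is at most 2.

Otherwise, zCDP gives p^α (p′)^(1−α) ≤ e^((α−1)αρ) for every α > 1. Rearranging,

$$\ln\frac p{p'}\le\alpha\rho+\frac{\ln(N/\gamma)}{\alpha-1}.$$

The best α gives ρ + 2√(ρ ln(N/γ)). Mixing with the uniform distribution preserves this bound. ∎

### B.4 Proof of Corollary 4

Let c be a constant valid in both Theorem 2 and Proposition 9, and put α₀ = 1 + 2/c.

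**(a)** Convert the certificate by (F3) with δ = e^(−K√d). Theorem 2 gives ρ′ + 2√(ρ′K√d) ≥ c√d. Hence ρ′ = Ω(√d/K).

**(b)** Convert with δ = e^(−√d). For α ≥ α₀, Theorem 2 gives ε′ ≥ c√d − √d/(α−1) ≥ c√d/2. A tCDP guarantee with ω > α₀ implies (α₀, α₀ρ′)-RDP, so the same bound applies to α₀ρ′.

**(c)** We may assume 40(ε+1) ≤ κ/12, since otherwise ε = Ω(√d). By Lemma 8, the load is at most κ/12.

A Gaussian call with noise σ has b(G_t) ≥ 1/(8σ²). By (F1), (F2) and Lemma 8(c), every pair in a filling has order-α₀ divergence at most 40α₀ b(G_t). By Lemma 8(b) and (F4), the two transcript laws have divergence at most 40α₀(ε+1) in both directions.

By (F3), these laws are (40α₀(ε+1) + c√d/2, e^(−√d))-close. Proposition 9 with K = 1 gives 40α₀(ε+1) ≥ c√d/2. ∎
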